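# The free energy of independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quenched free energy of independent component analysis with contrast functions of polynomial growth, rigorously and at every temperature. The number of extracted components may be one, or any positive fraction of the dimension. For the skewness and kurtosis contrasts, all sources may be non-Gaussian and differently distributed. Urbanczik's cavity formula is recovered as the zero temperature limit for one component. Individual examples are memorized below a critical temperature. This transition is of first order for one component, but of second order for extensively many.

---

Independent component analysis (ICA) recovers independent sources from their linear mixtures by searching for directions in which the data look least Gaussian [1,2]. Non-Gaussianity is measured by the sample mean of a contrast function, typically $x^3$ or $x^4$. Such functions are sensitive to large arguments. So in high dimensions a direction can score well merely by pointing at one example, an effect known as overlearning [3].

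Urbanczik [4] studied this competition for one unit and one non-Gaussian source in $N$ dimensions. For a contrast growing as $x^p$, his cavity argument identifies $N^{p/2}$ as the relevant number of examples and predicts the maximal empirical contrast. The argument is not rigorous. It also leaves the free energy undetermined, because the cavity equations have to be evaluated at a point of discontinuity.

The scale $N^{p/2}$ has since been confirmed by uniform bounds on empirical moments [5–8]. Sample complexities are known, up to constants or logarithms, for estimating all components [9,10] and for specific algorithms [11]. On-line learning of several components is studied in [12]. To our knowledge, the literature contains no exact free energy for the model of [4], even for one unit.

This Letter gives the free energy for one unit (Theorem 1) and, as its main result, for $K\sim\rho N$ orthogonal units with any $0<\rho\le1$ (Theorem 2). The latter is a matrix model with of order $N^2$ degrees of freedom. We reduce it to a variational problem for two scalar functions, built on the Brézin–Gross formula [13], of which we include a proof. We then solve the variational problem near the onset of overlearning and find that orthogonality changes the order of the transition (Theorem 3).

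To define the model, let $\xi\in\mathbb R^N$ have independent components of zero mean and unit variance, with $\sup_{N,i}\mathbb E|\xi_i|^n<\infty$ for every $n$. An orthogonal mixing matrix does not affect the partition functions below, so we omit it. The examples $\xi^1,\dots,\xi^P$ are independent copies of $\xi$, where $P/N^{p/2}\to\alpha\in(0,\infty)$ and $p>2$. The contrast $g$ is continuous, and

$$\lim_{x\to\infty}g(x)/x^p=1,\qquad \lim_{x\to-\infty}g(x)/|x|^p=\psi\in(-\infty,1].$$

The units are the orthonormal columns $U_1,\dots,U_K$ of an $N\times K$ matrix $U$, and $dU$ is the uniform probability measure on such matrices. We consider two partition functions at inverse temperature $\beta>0$.

In the first, $\xi$ is Gaussian, and unit $k$ has a prescribed overlap $r\in(-1,1)$ with an additional source $\gamma_k$:

$$Z_r=\int dU\exp\Big(\beta N^{1-p/2}\sum_{k,\mu}g\big(r\gamma_k^\mu+\sqrt{1-r^2}\,U_k\cdot\xi^\mu\big)\Big).\tag{1}$$

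The $\gamma_k^\mu$ are independent of each other and of the $\xi^\mu$. They are copies of a variable $\gamma$ with zero mean, unit variance and all moments finite. For $K=1$ this is the $r$-shell partition function of [4]. We write $\bar g_r=\mathbb E\,g(r\gamma+\sqrt{1-r^2}\,y)$, with $y$ an independent standard Gaussian.

In the second, all components of $\xi$ may be non-Gaussian and no overlap is prescribed:

$$Z=\int dU\exp\Big(\beta N^{1-p/2}\sum_{k,\mu}g(U_k\cdot\xi^\mu)\Big).\tag{2}$$

Here we assume that $p$ is an integer and that, with a constant $g_0$,

$$\mathbb E\,g(J\cdot\xi)=g_0+\sum_i\kappa_iJ_i^p\quad\text{for }|J|=1,\qquad \kappa_1\ge\dots\ge\kappa_N\ge0.\tag{3}$$

For $g=x^3$ this holds for any sources, after reordering them and changing signs. For $g=x^4$ it holds for sources of nonnegative excess kurtosis.

A list of $K$ numbers will be identified with the step function on $[0,1]$ taking these values on consecutive intervals of length $1/K$. We assume that $(\kappa_1,\dots,\kappa_K)$ converges in $L^1$ to a function $\kappa$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

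The first task is to separate the typical fields from the few large ones. Let $x^\mu=\xi^\mu/\sqrt N$, and let $X$ be the $N\times P$ matrix with these columns. Put

$$\chi(z)=z_+^p+\psi z_-^p,\qquad \chi_\epsilon(z)=\chi(z)\mathbf 1_{|z|>\epsilon},\qquad z_\pm=\max(\pm z,0).$$

An event is called *overwhelming* if it fails with probability $O(N^{-n})$ for every $n$. Splitting the fields by size is a standard device, see [6,7].

**Lemma 1.** *Fix $|r|<1$ and $0<\epsilon<1$, and let $h_\mu=r\gamma^\mu+\sqrt{1-r^2}\,J\cdot\xi^\mu$. On an overwhelming event, for all unit vectors $J$,*

$$\max_\mu|x^\mu|^2\le2,\qquad\sum_\mu (J\cdot x^\mu)^2\,\mathbf 1_{|J\cdot x^\mu|>N^{-1/8}}\le2,\tag{4}$$

$$\Big|N^{-p/2}\sum_\mu g(h_\mu)-\alpha\,\mathbb E g(h_1)-(1-r^2)^{p/2}\sum_\mu\chi_\epsilon(J\cdot x^\mu)\Big|\le C\epsilon^{p-2},\tag{5}$$

*where $C$ does not depend on $\epsilon$.*

*Proof.* Let $\delta=(p-2)/(10p)$ and $\tau=N^\delta$. By the Rosenthal and Markov inequalities, it is overwhelming that

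$$|\gamma^\mu|\le\tau,\qquad |x^\mu\cdot x^{\mu'}-\mathbf 1_{\mu=\mu'}|\le N^{-2/5}\quad\text{for all }\mu,\mu'.\tag{6}$$

Then the Gram matrix of any set of at most $3N^{1/4}$ examples has norm at most $2$. So fewer than $2N^{1/4}$ overlaps can exceed $N^{-1/8}$ in modulus, and (4) follows.

It is also overwhelming that

$$\sum_{\mu\in I}h_\mu^2\le\tau(N+|I|)\quad\text{for all }J\text{ and all }I\subset\{1,\dots,P\}.\tag{7}$$

To see this, truncate all source values at $\tau^{1/4}$. On an overwhelming event nothing changes, and the means move by less than any power of $N$. For fixed $I$, the centred $(N+1)\times|I|$ data matrix has norm at most $C\tau^{1/4}(\sqrt N+\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2}$, by Hoeffding's inequality and a net. Take $t^2=N+2|I|\ln P$ and sum over $I$.

Applied to $I=\{\mu:|h_\mu|>\tau\}$, Eq. (7) gives $|I|\le N$, and hence $\sum_Ih_\mu^2\le2N\tau$.

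Suppose first that $g-\chi$ is smooth with compact support. Let $g_\tau$ be $g$ with its argument clipped to $[-\tau,\tau]$. Symmetrization and contraction [14] give

$$\mathbb E\sup_J\Big|P^{-1}\sum_\mu g_\tau(h_\mu)-\mathbb Eg_\tau(h_1)\Big|\le C\tau^{p-1}\sqrt{N/P}\to0 .$$

By the bounded differences inequality, the supremum exceeds a fixed $\zeta>0$ with probability at most $\exp(-c\zeta^2P/\tau^{2p})$ for large $N$. Moreover, $\mathbb E(g-g_\tau)(h_1)\to0$ uniformly in $J$.

It remains to sum $N^{-p/2}(g-g_\tau)(h_\mu)$ over $I$. The terms with $|J\cdot x^\mu|\le N^{-1/8}$ have $|h_\mu|\le2N^{3/8}$, so they contribute $O(\tau N^{-(p-2)/8})=o(1)$. Each other term equals $(1-r^2)^{p/2}\chi(J\cdot x^\mu)+o(|J\cdot x^\mu|^p)$, uniformly. By (4), those with $|J\cdot x^\mu|\le\epsilon$ contribute $O(\epsilon^{p-2})$. This proves (5) for such $g$.

The case $g=|x|^p$ shows that $N^{-p/2}\sum_\mu|h_\mu|^p\le C$. A general $g$ is within $\epsilon^{p-2}(1+|x|^p)$ of a function of the kind just treated, so (5) holds for it too. ∎

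This already settles the case of one unit. Define

$$f_0(\theta)=\max_{0\le m<1}\Big\{\theta m^p+\tfrac12\ln(1-m^2)\Big\}.$$

**Theorem 1.** *For $K=1$, in probability,*

$$N^{-1}\ln Z_r\to\alpha\beta\,\bar g_r+f_0\big(\beta(1-r^2)^{p/2}\big).$$

*Proof.* Let $\theta=\beta(1-r^2)^{p/2}$. By (5) it suffices to evaluate $\int dJ\exp(N\theta\sum_\mu\chi_\epsilon(J\cdot x^\mu))$ and let $\epsilon\to0$.

The set $I$ of examples with $|J\cdot x^\mu|>\epsilon$ has at most $2/\epsilon^2$ elements. By (6), the sum in the exponent is at most $m^p+o(1)$, where $m$ is the length of the projection of $J$ on their span. There are polynomially many sets $I$. For a fixed nonempty $I$, the density of $m$ is a polynomial factor in $N$ times $m^{|I|-1}(1-m^2)^{(N-|I|-2)/2}$. This gives the upper bound.

For the lower bound, condition on $J\cdot x^1/|x^1|=m\ge0$. By (6) and concentration on the sphere, all other overlaps are smaller than $\epsilon$ with conditional probability $1-o(1)$. The sum is then at least $m^p-\epsilon^p-o(1)$, and Laplace's method in $m$ concludes. ∎

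For extensively many units, the entropy $\frac12\ln(1-m^2)$ must be replaced by a matrix integral. For an $N\times K$ matrix $Y$, let

$$\Lambda(Y)=N^{-2}\ln\int dU\,e^{N\operatorname{tr}U^TY},$$

and let $\nu_Y$ be the empirical law of the $N$ eigenvalues of $(YY^T)^{1/2}$. For a probability measure $\nu$ on $[0,\infty)$ with finite second moment, and $c\ge0$, write $\sigma=\sqrt{s^2+c}$, $\sigma'=\sqrt{s'^2+c}$, and

$$h=\int\frac{d\nu(s)}{\sigma},\qquad \Psi(\nu,c)=\int\sigma\,d\nu-\frac14\iint\ln(\sigma+\sigma')\,d\nu\,d\nu-\frac c2-\frac38 .$$

Let $c(\nu)\in[0,\frac14]$ be the least $c\ge0$ with $h\le2$, and set

$$B(\nu)=\Psi(\nu,c(\nu)).\tag{8}$$

Note that $h=2$ whenever $c(\nu)>0$, and that

$$\partial_c\Psi=-\tfrac18(h-2)^2.\tag{9}$$

Up to normalization, (8) is the expression which Brézin and Gross [13] derived for the unitary group from the large $N$ Schwinger–Dyson equation. Rigorous limits for such integrals, in the form of variational problems over paths of measures, were obtained using matrix Brownian motion in [15,16]. The following proof combines the two ideas.

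**Lemma 2.** *For each $C$, $\Lambda(Y)-B(\nu_Y)\to0$ uniformly over $K\le N$ and $|Y|^2\le CN$.*

*Proof.* Padding $Y$ with zero columns, assume $K=N$. Let $F(Y)=N^2B(\nu_Y)$.

The function $\Psi(\nu_Y,c)$ is smooth where $Y^TY+c$ is positive definite, negative $c$ included. In this region $h=2$ has a unique root $\tilde c(Y)$, which is smooth, and $c(\nu_Y)=\max(\tilde c,0)$. By (9), $\partial_c\Psi$ vanishes to second order at the root. Hence $F$ is $C^2$, and its first two derivatives can be computed at fixed $c$.

Let $s_1,\dots,s_N$ be the singular values of $Y$. Let $\langle\cdot\rangle$ average over independent copies $x,y,z$ of $\sigma$ under $\nu_Y$. Then

$$\partial_{s_i}F=Nm(s_i),\qquad m(s)=\frac s\sigma\,\varphi(\sigma),\qquad\varphi(x)=1-\frac12\Big\langle\frac1{x+z}\Big\rangle_z .$$

Since $h\le2$, both $\varphi(x)$ and $x\varphi'(x)$ lie in $[0,1]$. As $F(0)=0$, we get $0\le F\le N\sum_is_i$, and $F$ is Lipschitz.

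With $\Pi=(x+y)(y+z)(z+x)$, symmetry in $x,y,z$ gives

$$\langle\varphi(x)^2\rangle=1-\Big\langle\frac1{x+y}\Big\rangle+\Big\langle\frac z{2\Pi}\Big\rangle=1-\Big\langle\frac{x\varphi(x)-y\varphi(y)}{x^2-y^2}\Big\rangle .$$

If $c>0$, then $\varphi(x)/x=\frac12\langle 1/(z(x+z))\rangle_z$, and so

$$\Big\langle\frac{\varphi(x)^2}{x^2}\Big\rangle=\Big\langle\frac1{2z\Pi}\Big\rangle=-\Big\langle\frac{\varphi(x)/x-\varphi(y)/y}{x^2-y^2}\Big\rangle .$$

Difference quotients are read as derivatives on the diagonal. Subtracting $c$ times the second identity from the first yields

$$\int m^2\,d\nu_Y+\iint\frac{s\,m(s)-s'm(s')}{s^2-s'^2}\,d\nu_Y\,d\nu_Y=1.\tag{10}$$

On the dense set where the singular values are distinct and positive,

$$\Delta F=\sum_i\partial_{s_i}^2F+N\sum_{i\ne j}\frac{s_im(s_i)-s_jm(s_j)}{s_i^2-s_j^2}.$$

By the bounds on $\varphi$, both $\partial_{s_i}^2F$ and the omitted term $j=i$ are $O(N/\sigma_i)$. Since $\sum_i1/\sigma_i\le2N$, Eq. (10) gives, uniformly in $Y$,

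$$\Delta F+|\nabla F|^2=N^3+O(N^2).$$

Let $T=\sqrt N$, and let $V$ be an $N\times N$ matrix of independent centred Gaussians of variance $1/(NT)$. Then $TV$ is a Brownian motion at time $T/N$, and Itô's formula for $e^F$ gives

$$\ln\mathbb E\,e^{F(Y+TV)}=F(Y)+N^2T/2+O(NT).$$

Let $Q$ be the law of $V$ tilted by $e^{F(TV)}$. Shifting the Gaussian variable and subtracting the case $Y=0$, we find

$$F(Y)=\ln\mathbb E_Q\,e^{N\operatorname{tr}V^TY}-\frac{N|Y|^2}{2T}+O(NT).\tag{11}$$

Under $Q$, the polar factor $O$ of $V$ is Haar distributed. It is independent of $d^2=|V-O|^2/N=N^{-1}\sum_i(s_i(V)-1)^2$. The bound $F\le N\sum_i s_i$ shows that the density of $Q$ is at most

$$(NT/2\pi)^{N^2/2}\exp\big(-N^2Td^2/2+O(NT)\big).$$

Since $N^2d^2\ge N|V|^2/2-N^2$, integration gives $\ln\mathbb E_Q\,e^{N^2(T/2-1)d^2}=O(N^2\ln T)$. Using $d\le\zeta+d^2/\zeta$ and Jensen's inequality, we obtain $\ln\mathbb E_Q\,e^{\pm\sqrt C N^2d}=o(N^2)$.

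Finally, $|N\operatorname{tr}(V-O)^TY|\le\sqrt CN^2d$. So $V$ may be replaced by $O$ in (11), at a cost $o(N^2)$. ∎

What makes the ICA problem solvable is a monotonicity property of $B$. For $\eta>0$ put $I_\eta(\nu)=\int\ln(1+s^2/\eta^2)\,d\nu$.

**Lemma 3.** *$B$ is convex, and it is continuous under weak convergence with bounded second moments. If $I_\eta(\nu_0)\le I_\eta(\nu_1)$ for all $\eta>0$, then $B(\nu_0)\le B(\nu_1)$.*

*Proof.* For $c>0$, $h$ is weakly continuous in $\nu$ and strictly decreasing in $c$. So $c(\nu)$ is continuous. The bound $h\le2$ and the moment bound make the integrands of $\Psi$ uniformly integrable, and $B$ is continuous.

By continuity, we may mix the same small atom at zero into $\nu_0$ and $\nu_1$. Then $c(\nu_t)$ is positive and smooth along $\nu_t=(1-t)\nu_0+t\nu_1$. By (9), two derivatives of $B(\nu_t)$ can be taken at fixed $c$. The second is

$$-\tfrac12\iint\ln(\sigma+\sigma')\,d(\nu_1-\nu_0)^{\otimes2}=\tfrac12\int_0^\infty\Big(\int e^{-y\sigma}d(\nu_1-\nu_0)\Big)^2\frac{dy}y\ge0 .$$

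The first is $\int\phi\,d(\nu_1-\nu_0)$, where $\phi(s)=\sigma-\frac12\int\ln(\sigma+\sigma')\,d\nu_t(s')$. Using $h=2$,

$$\frac{d\phi}{d(s^2)}=\frac14\int\frac{d\nu_t(s')}{\sigma'(\sigma+\sigma')}=\frac1{2\pi}\int\frac{d\nu_t(s')}{\sigma'}\int_0^\infty\frac{y^2\,dy}{(y^2+\sigma'^2)(y^2+c+s^2)} .$$

Thus $\phi(s)-\phi(0)$ is a positive mixture of the functions $\ln(1+s^2/(y^2+c))$. Under the stated hypothesis the first derivative is therefore nonnegative. ∎

From now on $K/N\to\rho\in(0,1]$. The fields that occur will have the form $Y=A+XW$. The $N\times K$ matrix $A$ couples the units to the sources, and the $P\times K$ matrix $W$ couples them to the examples. Call $(A,W)$ *$L$-sparse* if each row and column of either matrix has at most $L$ nonzero entries, all bounded by $L$ in modulus. Then $\|A\|,\|W\|\le L^2$.

For bounded measurable $a,w:[0,1]\to[0,\infty)$, let $\nu[a,w]$ be the probability measure such that, for all $\eta>0$,

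$$I_\eta(\nu[a,w])=\inf_{t>0}\,\sup_{u>0}\Big\{\rho\int_0^1\ln\Big(1+\frac t{\eta^2}\Big(w^2+\frac{a^2}u\Big)\Big)+t-u+\ln\frac ut\Big\}.\tag{12}$$

It is unique, because the $\eta$-derivative of $I_\eta$ determines a Stieltjes transform. Its existence is part of the next lemma.

**Lemma 4.** *Fix $L$. All pairs below are deterministic and $L$-sparse.*

*(i) Over any family of $e^{O(N\ln N)}$ pairs, $\max|\Lambda(A+XW)-\mathbb E\Lambda(A+XW)|\to0$ in probability.*

*(ii) Let $A,W$ be diagonal, with nonnegative diagonals converging in $L^1$ to $a,w$. Then $\nu_{A+XW}\to\nu[a,w]$ in probability, and $\mathbb E\Lambda(A+XW)\to B(\nu[a,w])$.*

*(iii) Let the singular values of $A$ in decreasing order, and those of $W$ in increasing order, converge in $L^1$ to $a,w$. Then $\limsup\mathbb E\Lambda(A+XW)\le B(\nu[a,w])$.*

*Proof.* As a function of the $\xi_i^\mu$, $\Lambda(A+XW)$ is convex and $(C/N)$-Lipschitz. Truncate these variables at $N^{1/4}$. This changes nothing on an overwhelming event, and it changes the means by $o(1)$ uniformly. Talagrand's inequality for convex functions [14] bounds the probability of a deviation $\zeta$ by $C\exp(-c\zeta^2N^{3/2})$. A union bound gives (i).

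The rows of $Y=A+XW$ are independent, and changing one row moves the distribution function of $\nu_Y$ by $O(1/N)$. So $\nu_Y$ concentrates around its mean. Also $\mathbb E|Y|^2=O(N)$ and $0\le\Lambda(Y)\le|Y|/\sqrt N$. Hence every subsequence has a further one along which $\nu_Y$ converges in probability to a deterministic $\nu$. Along it $\mathbb EI_\eta(\nu_Y)\to I_\eta(\nu)$, and $\mathbb E\Lambda(Y)\to B(\nu)$ by Lemmas 2 and 3.

To compute $I_\eta(\nu)$ we may take $X$ Gaussian, by Lindeberg's replacement argument [17]. Indeed, up to a constant, $NI_\eta(\nu_Y)=\ln|\det(\mathcal H-i\eta)|$, where $\mathcal H$ is the symmetric matrix with off-diagonal blocks $Y,Y^T$. The derivative of $\mathcal H$ in $\xi_i^\mu$ has rank at most two and norm $O(N^{-1/2})$. So the third derivative of $I_\eta(\nu_Y)$ is $O(N^{-5/2})$, while only $O(N^2)$ variables enter.

For Gaussian $X$, the law of $XW$ depends only on $S=W^TW$, which a rotation of the columns of $Y$ makes diagonal. We can then apply the theorem of Hachem, Loubaton and Najim [18, Theorems 2.4 and 4.1, and Section 3.2]. For $A,S$ of bounded norm, it states that

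$$\mathbb EI_\eta(\nu_Y)=\Gamma(t,u)+o(1),\qquad\Gamma(t,u)=\frac1N\ln\det\Big(1+\frac t{\eta^2}\Big(S+\frac{A^TA}u\Big)\Big)+t-u+\ln\frac ut .$$

Here $t=\eta^2d$ and $u=t(1+v)$, where $d>0$ and $v\ge0$ solve

$$d=\tfrac1N\operatorname{tr}\big[\eta^2(1+v)+A(1+dS)^{-1}A^T\big]^{-1},\qquad v=\tfrac1N\operatorname{tr}S\big[\eta^2(1+dS)+\tfrac{A^TA}{1+v}\big]^{-1}.$$

These equations say that $(t,u)$ is a stationary point of $\Gamma$. They also confine it to a compact subset of $(0,\infty)^2$ which does not depend on $N$.

Now $\Gamma$ is convex in $\ln t$. It is concave in $u$, as one sees by extracting $u^{-K}$ from the determinant and using $K\le N$. So the stationary point is a saddle point, and its value is $\inf_t\sup_u\Gamma$.

In case (ii), $\Gamma$ converges locally uniformly to the expression in braces in (12). Limits of saddle points are saddle points. So every subsequential limit $\nu$ satisfies (12), which proves (ii).

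For (iii) we use Fiedler's inequality [19]: the determinant of a sum of two positive semidefinite matrices with given spectra is largest when they are diagonal and oppositely ordered. Thus $\Gamma$ is pointwise at most its value for the corresponding diagonal pair. It follows that $I_\eta(\nu)\le I_\eta(\nu[a,w])$ for all $\eta$, and Lemma 3 concludes. ∎

We can now state the main result. Let $p'=p/(p-1)\in(1,2)$, and let $\ell(w)=(p-1)|w/p|^{p'}$ be the Legendre transform of $|z|^p$. For a bounded function $\vartheta\ge0$ on $[0,1]$ and a number $\theta>0$, define

$$\mathcal F_\rho(\vartheta,\theta)=\sup_{a,w}\Big\{\frac1\rho\,B\big(\nu[\vartheta^{1/p}a,\ \theta^{1/p}w]\big)-\int_0^1\big(\ell(a)+\ell(w)\big)\Big\},\tag{13}$$

where $a,w$ range over the bounded nonnegative measurable functions on $[0,1]$. Write $f_\rho(\theta)=\mathcal F_\rho(0,\theta)$.

**Theorem 2.** *Let $K/N\to\rho\in(0,1]$. For all $\alpha,\beta>0$, in probability,*

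$$\frac{\ln Z_r}{NK}\to\alpha\beta\,\bar g_r+f_\rho\big(\beta(1-r^2)^{p/2}\big),\tag{14}$$

*and, under assumption (3),*

$$\frac{\ln Z}{NK}\to\alpha\beta\,g_0+\mathcal F_\rho(\alpha\beta\kappa,\beta).\tag{15}$$

*Proof.* For (14) set $\theta_i=0$, $\vartheta=0$ and $\theta=\beta(1-r^2)^{p/2}$. For (15) set $\theta_i=\alpha\beta\kappa_i$, $\vartheta=\alpha\beta\kappa$ and $\theta=\beta$. The $\theta_i$ are bounded by the moment assumption. Abbreviate $\mathcal F=\mathcal F_\rho(\vartheta,\theta)$. With $D=X^TU$, let

$$H^\pm(U)=\sum_{i,k}\theta_i(U_{ik})_\pm^p\mathbf 1_{|U_{ik}|>\epsilon}+\theta\sum_{\mu,k}(D_{\mu k})_\pm^p\mathbf 1_{|D_{\mu k}|>\epsilon},$$

$$\Phi(t)=\frac1{NK}\ln\int dU\,e^{N(H^++tH^-)} .$$

Apply Lemma 1 to each unit, with $r=0$ in the case of (2). The coordinates of modulus at most $\epsilon$ contribute $O(\epsilon^{p-2})$ to (3). So, after subtracting $\alpha\beta\bar g_r$ or $\alpha\beta g_0$, the free energy lies between $\Phi(-C_0)-C\epsilon^{p-2}$ and $\Phi(1)+C\epsilon^{p-2}$, where $C_0=\max(1,|\psi|)$. We shall show that, in probability,

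$$\Phi(0)\ge\mathcal F-C\epsilon^p-o(1),\qquad\Phi(1)\le\mathcal F+o(1).\tag{16}$$

Convexity gives $\Phi(-C_0)\ge(1+C_0)\Phi(0)-C_0\Phi(1)$. So (16) implies the theorem on letting $\epsilon\to0$.

For the first bound, fix $a,w$. Take diagonal $A,W$ whose bounded nonnegative diagonals $(a_k),(w_k)$ converge to them in $L^1$. Let $\Theta=\operatorname{diag}(\theta_i^{1/p})$. Keeping only the diagonal terms of $H^+$ and using $z_+^p\ge wz-\ell(w)$ for $w\ge0$, we get

$$H^+(U)\ge\operatorname{tr}U^T(\Theta A+\theta^{1/p}XW)-\sum_k\big(\ell(a_k)+\ell(w_k)\big)-CK\epsilon^p .$$

Integrate over $U$, apply Lemma 4(i,ii), and optimize over $a,w$. Since $H^+\le CK$ by (4), this also shows that $\mathcal F$ is finite.

For the second bound we linearize the energy and count its possible gradients, as in the theory of nonlinear large deviations [20,21]. Given $U$, set

$$A_{ik}=p\,\theta_i^{1/p'}|U_{ik}|^{p-2}U_{ik}\mathbf 1_{|U_{ik}|>\epsilon},\qquad W_{\mu k}=p\,\theta^{1/p'}|D_{\mu k}|^{p-2}D_{\mu k}\mathbf 1_{|D_{\mu k}|>\epsilon}.$$

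Writing $\ell(A)=\sum_{i,k}\ell(A_{ik})$, and likewise for $W$, we have

$$H^++H^-=\operatorname{tr}U^T(\Theta A+\theta^{1/p}XW)-\ell(A)-\ell(W).\tag{17}$$

The rows and columns of $U$ have norm at most one. The rows of $D$ have norm at most $\sqrt2$, and its columns are controlled by (4). So $(A,W)$ is $L$-sparse, with $L$ independent of $U$ and $N$.

Round its entries towards zero to multiples of $1/N$. This lowers the right side of (17) by at most $O(1)$. The rounded pairs belong to a deterministic family of $e^{O(N\ln N)}$ $L$-sparse pairs. Bounding the integrand by a sum over this family and using Lemma 4(i),

$$\Phi(1)\le\max_{A,W}\Big\{\frac NK\,\mathbb E\Lambda(\Theta A+\theta^{1/p}XW)-\frac{\ell(A)+\ell(W)}K\Big\}+o(1).\tag{18}$$

Take a maximizing pair, which is deterministic. For any matrix $M$, concavity and subadditivity of $x^{p'/2}$ give

$$\sum_ks_k(M)^{p'}\le\sum_k\big((M^TM)_{kk}\big)^{p'/2}\le\sum_{i,k}|M_{ik}|^{p'}.\tag{19}$$

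So the singular values $w_k$ of $W$, listed in increasing order, satisfy $\sum_k\ell(w_k)\le\ell(W)$.

Write the singular values of $\Theta A$, in decreasing order, as $\theta_k^{1/p}a_k$, with $a_k=0$ if $\theta_k=0$. This is possible, with $a_k\le\|A\|$, because $s_k(\Theta A)\le\theta_k^{1/p}\|A\|$. Deleting the first $j$ rows of $\Theta A$ is a perturbation of rank at most $j$. By interlacing and (19),

$$\sum_{k>j}\theta_k^{p'/p}a_k^{p'}\le\sum_{i>j}\theta_i^{p'/p}\sum_k|A_{ik}|^{p'}\qquad\text{for all }j\ge0.$$

The weights $\theta_i^{-p'/p}$ are nondecreasing on the indices with $\theta_i>0$. Summation by parts therefore gives $\sum_k\ell(a_k)\le\ell(A)$.

The lists $(w_k)$ and $(\theta_k^{1/p}a_k)$ are monotone and bounded. By Helly's theorem, any subsequence has a further one along which they and $(\theta_k)$ converge almost everywhere. The limits have the form $w$, $\vartheta^{1/p}a$ and $\vartheta$, with $a$ bounded and $a=0$ where $\vartheta=0$. Apply Lemma 4(iii) to the first term in (18), and Fatou's lemma to the second. The right side of (18) is then at most $\mathcal F+o(1)$. ∎

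Let us now see what these formulas say about overlearning. Define

$$\theta_c=\min_{0<m<1}\frac{-\ln(1-m^2)}{2m^p}.$$

The ratio equals $\sum_{n\ge1}m^{2n-p}/(2n)$. It is strictly convex in $\ln m$ and diverges at both ends, so it has a unique minimizer $m_*$. Numerically, $\theta_c\approx0.978$ for $p=3$ and $\theta_c\approx1.228$ for $p=4$. Put

$$\omega=\frac{m_*^4}{1-m_*^4}+\ln(1-m_*^4)>0 .$$

**Theorem 3.** *For every $\rho\in[0,1]$, $f_\rho(\theta)$ vanishes for $\theta\le\theta_c$ and is positive for $\theta>\theta_c$. As $\theta\downarrow\theta_c$,*

$$f_0(\theta)\sim m_*^p\,(\theta-\theta_c),\qquad\text{whereas}\qquad f_\rho(\theta)\sim\frac{m_*^{2p}}{\rho\,\omega}\,(\theta-\theta_c)^2\quad\text{for }\rho>0.\tag{20}$$

*Proof.* The claims on $f_0$ follow from its definition, since its maximizers at $\theta_c$ are $0$ and $m_*$. For $\rho>0$, let

$$b(w)=\max_m\big\{wm+\tfrac12\ln(1-m^2)\big\}=\sigma-\tfrac12-\tfrac12\ln\big(\sigma+\tfrac12\big),\qquad\sigma=\sqrt{w^2+\tfrac14},$$

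and $\ell_\theta(w)=\ell(\theta^{-1/p}w)$. Then $f_0(\theta)=\max_{w\ge0}(b-\ell_\theta)$. At $\theta_c$ the maximizers are $0$ and $w_*=m_*/(1-m_*^2)$. Since $b(w)\le\min(w,w^2/2)$ and $1<p'<2$, the set $\{w\ge0:b>\ell_\theta\}$ shrinks to $w_*$ as $\theta\downarrow\theta_c$.

By (12), $\nu[0,w]$ depends only on the measure $\lambda$ obtained by restricting $\rho$ times the law of $w$ to $(0,\infty)$. Denote it by $\nu_\lambda$, and set $R(\lambda)=\int b\,d\lambda-B(\nu_\lambda)$. Then

$$\rho f_\rho(\theta)=\sup_\lambda\Big\{\int(b-\ell_\theta)\,d\lambda-R(\lambda)\Big\},\tag{21}$$

over measures of bounded support and mass at most $\rho$.

By Lemma 4(ii), $B(\nu_\lambda)$ is the limit of $\mathbb E\Lambda(G\operatorname{diag}(w_k))$ when $N^{-1}\sum_k\delta_{w_k}\to\lambda$, the columns of $G$ being independent uniform unit vectors. Indeed, normalizing Gaussian columns changes $\Lambda$ by $o(1)$. Averaging $e^{Nw_kU_k\cdot G_k}$ over $G_k$ gives $e^{Nb(w_k)+o(N)}$, whatever $U$ is. Jensen's inequality, applied to any subset of the columns, therefore shows that

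$$R(\lambda)\ge R(\lambda')\ge0\quad\text{if }\lambda\ge\lambda'.\tag{22}$$

In particular, $f_\rho=0$ for $\theta\le\theta_c$.

We claim that, as the mass $e$ of $\lambda$ tends to zero and its support shrinks to $w_*$,

$$R(\lambda)=(\omega/4+o(1))\,e^2.\tag{23}$$

The measure $\nu_\lambda$ has mass $1-e$ at zero. Hence $c(\nu_\lambda)=\frac14+O(e)$, and $h-2=O(e)$ for $c$ between $c(\nu_\lambda)$ and $\frac14$. By (9) we may evaluate $\Psi$ at $c=\frac14$ with an error $O(e^3)$:

$$B(\nu_\lambda)=\int b\,d\nu_\lambda-\frac14\iint\ln(\sigma+\sigma')\,d(\nu_\lambda-\delta_0)^{\otimes2}+O(e^3).$$

The Gram matrix of $G\operatorname{diag}(w_k)$ is $\operatorname{diag}(w_k^2)+E$, where $E$ has zero diagonal. In the limit $N\to\infty$ we have $\|E\|=O(\sqrt e)$ and $|E|^2/N\to(\int w^2d\lambda)^2$. So the nonzero part of $\nu_\lambda$ also concentrates at $w_*$. There $2\sigma=(1+m_*^2)/(1-m_*^2)$, and the double integral equals $e^2(\ln(1-m_*^4)+o(1))$.

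Write $b(w)=\tilde b(w^2)$, so that $\tilde b''=-1/(\sigma(2\sigma+1)^2)$. Expand the trace of $\tilde b$ of the Gram matrix to second order in $E$. The linear term vanishes, and

$$\int b\,d\nu_\lambda-\int b\,d\lambda=\frac{e^2}2\big(w_*^4\,\tilde b''(w_*^2)+o(1)\big)=-\frac{e^2}4\Big(\frac{m_*^4}{1-m_*^4}+o(1)\Big).$$

This proves (23).

By (22), we may restrict $\lambda$ in (21) to the set $\{b>\ell_\theta\}$. The functional is at most $ef_0(\theta)-R(\lambda)$. By (22) and (23), $R(\lambda)$ stays bounded away from zero as $\theta\downarrow\theta_c$ if $e$ does. So a nonnegative value requires $e\to0$, and then

$$\rho f_\rho(\theta)\le\max_e\big\{ef_0(\theta)-(\omega/4+o(1))e^2\big\}\sim f_0(\theta)^2/\omega .$$

An atom of mass $2f_0(\theta)/\omega$ at a maximizer of $b-\ell_\theta$ attains this bound asymptotically, which gives (20). Positivity for all $\theta>\theta_c$ follows because (21) is nondecreasing in $\theta$. ∎

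Learning the sources behaves differently. Take $K=N$, equal cumulants $\kappa>0$ and $\beta\le\theta_c$. The Jensen argument behind (22) applies in the presence of $A$ as well, so $w=0$ is optimal in (13). By the convexity of $B$, a constant $a$ is then optimal.

Eq. (8) gives $B(\delta_a)=a^2/2$ for $a\le\frac12$ and $B(\delta_a)=a-\frac14\ln2a-\frac38$ otherwise, which is the Gross–Witten free energy [22]. After a Legendre transform, (15) becomes

$$\frac{\ln Z}{N^2}\to\alpha\beta g_0+\max_{0\le m<1}\big\{\alpha\beta\kappa\,m^p-j(m)\big\},\qquad j(m)=\begin{cases}m^2/2,&m\le\frac12,\\[2pt] \frac18-\frac14\ln(2-2m),&m\ge\frac12.\end{cases}$$

The maximizer jumps away from zero at $\alpha\beta\kappa=\min_m j(m)/m^p$. So this transition remains of first order.

Finally, the free energy determines the ground state. Let $C_r$ be the maximum over $U$ of the empirical contrast $(KP)^{-1}\sum_{k,\mu}g(\cdot)$ in (1). If $g-\chi$ is smooth with compact support, Hölder's inequality and the bound $N^{-p/2}\sum_\mu|h_\mu|^p\le C$ make this contrast Lipschitz in the distance $|U-U'|/\sqrt K$. The general case is a uniform limit of such cases, as in Lemma 1. A ball of radius $\zeta<1$ in this distance has measure at least $(\zeta/3)^{NK}$, by the volume bound on covering numbers.

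Hence the limit of $C_r$ is obtained by dividing the limiting free energy by $\alpha\beta$ and letting $\beta\to\infty$. The same holds for (2). For $K=1$ we have $f_0(\theta)/\theta\to1$, and so

$$C_r\to(1-r^2)^{p/2}/\alpha+\bar g_r ,$$

which is the formula predicted in [4].

The different orders of the transitions can be read off the variational problem. Units aligned with distinct sources are automatically orthogonal, and the convexity of $B$ favours their aligning together. Distinct examples are only nearly orthogonal. When extensively many are memorized, their small overlaps add up to the repulsion (23), and the optimal fraction of memorizing units grows continuously from zero. Our analysis concerns equilibrium only, and it leaves open how long a local dynamics takes to reach these states.
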